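\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Unknown I.I.D.\@ Prophets with a Prior:\\A Short Proof of the $1/e$ Impossibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A prophet inequality compares the expected value a gambler can secure by stopping a sequence of non-negative random variables $X_1,\dots,X_n$ with the expected maximum of the sequence. Correa, D\"utting, Fischer, Schewior, and Ziliotto (2020) showed that, as $n\to\infty$, no ratio above $1/e$ can be guaranteed when the variables are i.i.d.\@ from a distribution that a known prior selects among finitely many finitely supported candidates. This settled a question of Hill and Kertz on exchangeable sequences. The original proof uses Ramsey's theorem and a minimax theorem. Two recent proofs use explicit nested candidates and analyze the gambler's posterior beliefs.
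We give a self-contained proof of about a page that keeps the nested candidates but needs no posteriors, continuation values, or martingales. It compares the probability of stopping at a given step under two consecutive candidates and sums over the candidates. For all $n\geq 1$ and $m\geq 2$ this yields a prior over $m$ candidates on which no stopping rule has a ratio above $\sigma_n+5/\sqrt{m}$, where $\sigma_n\leq 1/e+1/n$ is the value of the classic secretary problem. It follows that $\sigma_n$ is the tight constant for exchangeable sequences of length~$n$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Prophet inequalities measure the cost of having to decide before all options are known. A \emph{gambler} is shown non-negative random variables $X_1,\dots,X_n$ one at a time and may keep one of them, but only at the moment it is shown. A \emph{prophet} sees the whole sequence and keeps its maximum. Writing $\tau$ for the index chosen by the gambler, one asks for the largest $\alpha$ for which $\E[X_\tau]\geq\alpha\cdot\E[\max\{X_1,\dots,X_n\}]$ can be achieved throughout a given class of sequences.

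For i.i.d.\@ sequences the answer depends on what the gambler knows. It is approximately $0.745$ if the distribution is known~\citep{HillK82,CorreaFHOV17}. It drops to $1/e$, the guarantee of the classic secretary rule, if the distribution is unknown~\citep{CorreaDFS19}. Between these cases lies a Bayesian one, in which the distribution is one of finitely many known \emph{scenarios} $F^1,\dots,F^m$ and is selected according to a known prior. \citet[Theorem~5.1]{CDFSZ20} proved that for large~$n$, and with no restriction on~$m$, the answer is still $1/e$, even for scenarios of finite support. Mixtures of i.i.d.\@ sequences are exchangeable, so this also determined the best constant for exchangeable sequences, which \citet{HillKertz92} had asked for. This impossibility theorem is our subject. We do not revisit the sampling and streaming algorithms of the same paper.

We know of three proofs that the Bayesian constant is $1/e$. The original one makes a stopping rule oblivious to the order of past values, and then applies the hypergraph Ramsey theorem $n$ times to find values on which the rule essentially uses only ranks. The resulting hard distribution depends on the rule, so a minimax theorem and Kuhn's theorem are invoked to obtain one prior that is hard for all rules.

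The other two proofs are explicit, and use scenarios with nested supports in which the largest value is rare and dwarfs all others. \citet[Section~4.1]{AAIKS26} calculate the gambler's posterior and construct a martingale that dominates the rewards, which leads to a bound of $1/e+O(m^{-1/2})$ for large~$n$. \citet[Section~3]{FischerS26} calculate the posterior, write the optimal value as a sum of surpluses of stopping over continuing, and bound the value of continuing by that of an auxiliary rule. They then let $n\to\infty$ and estimate the resulting integrals. With a finely tuned prior this gives $1/e+O(m^{-2/3})$.

\subsection{Our Contribution}

We show that nested scenarios can be analyzed without asking what the gambler believes, or could still earn, after any particular history. It is enough to know how often a rule stops at each step in each scenario.

\paragraph{The Argument.}

Scenario $j$ is obtained from scenario $j-1$ by adding a new top value with a small probability~$p$. The values and the prior are such that, in effect, the gambler must pick the top value of a uniformly random scenario. Fix any stopping rule. The probability that it picks the top value of scenario $j$ at step $i$ is at most
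\[
	p\cdot\Prob_j[\tau\geq i]
	\qquad\text{and at most}\qquad
	\Prob_j[\tau=i]-(1-p)^i\cdot\Prob_{j-1}[\tau=i],
\]
where $\Prob_j$ denotes probability in scenario~$j$. The first bound says that the rule must reach step~$i$ and the top value must then appear. The second says that scenario $j$ looks exactly like scenario $j-1$ until its top value appears, and that all stops before then are wasted.

When we average over $j$, the second bound telescopes. If $s_i$ is the average probability of stopping at step~$i$, the two bounds become $p\,(s_i+\dots+s_n)$ and $p\,i\,s_i$, up to boundary terms that total $1/m$. Apart from a common factor these are the two constraints of the secretary problem, and a convex combination of them gives $1/e$.

The second bound and its telescoping sum are what we contribute. They do the work of the Ramsey and minimax arguments in the original proof, and of the Bayesian analysis in the two recent ones. The instance itself is not new. It is that of \citet{FischerS26} with equal weights and with the low values merged into one atom, and it is closely related to that of \citet{AAIKS26}. The passage from expected values to the probability of picking the top value is as in Lemma~5 of \citeauthor{FischerS26}, and goes back to the rare large value of \citet{CorreaDFS19}.

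\paragraph{Tight Bounds for Every Length.}

The argument takes no limits. For every $n\geq1$ and $m\geq 2$ it gives an upper bound of $\sigma_n+5/\sqrt{m}$, where $\sigma_n$ is the optimal success probability in the secretary problem with $n$ applicants. Hence $\sigma_n$ is the exact prophet constant for exchangeable sequences of length~$n$. This was known for $n=2$~\citep{EltonKertz91}, and we are not aware of an earlier statement for general~$n$. Our dependence on $m$ matches that of \citeauthor{AAIKS26} We do not recover the faster rate of \citeauthor{FischerS26}, which accounts for part of the length of their proof and is not needed for the impossibility theorem.

\paragraph{Additional Samples.}

If the gambler first sees $k$ samples from the selected scenario, the exponent $i$ above becomes $k+i$. The parametric upper bound of \citet{CorreaDFS19} for $\beta n$ samples and $n\to\infty$ therefore also holds with a known prior, and on the same instance.

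\subsection{Further Related Work}

\paragraph{The Game of Googol.}

When the goal is to pick the maximum with the largest probability, it has long been known that seeing values can be of little or no more use than seeing ranks. Uniform distributions with unknown endpoints were used for this purpose by \citet{Samuels81}; see also the account of \citet{Ferguson89}, which uses a Pareto prior, and the exact solution of \citet{Gnedin94}. Nested scenarios are a discrete relative of these constructions.

\paragraph{Linear Programs for Secretary Problems.}

\citet{BJS14} characterized rank-based stopping rules by linear constraints on their stopping probabilities. Lemma~\ref{lem:secretary} below is a form of the upper bound for their linear program, and its proof is weak duality written out. Our comparison of consecutive scenarios shows that arbitrary rules, which may use values, nearly obey the same constraints on average.

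\section{Preliminaries}
\label{sec:prelims}

Let $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$.

\paragraph{Sequences of Random Variables.}

A \emph{prior} $\theta$ is a probability distribution over finitely many scenarios $F^1,\dots,F^m$, each a distribution on the non-negative reals. One scenario is drawn from $\theta$, and $X_1,\dots,X_n$ are then drawn independently from it. The resulting sequence is \emph{exchangeable}: permuting the indices does not change its law.

\paragraph{Stopping Rules.}

A stopping rule may depend on $n$ and $\theta$, and may use a random seed that is independent of the scenario and of the sequence. Its stopping time $\tau$ takes values in $[n]\cup\{\infty\}$, and whether $\tau=i$ is determined by the seed and $X_1,\dots,X_i$. The reward is $X_\tau$, where $X_\infty=0$. Accepting $X_n$ is never worse than accepting nothing, so in proving upper bounds we assume that $\tau\leq n$.

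\paragraph{The Secretary Constant.}

For $i\in[n]$ let
\begin{equation}\label{eq:sigma}
	h_i=\sum_{\ell=i}^{n-1}\frac{1}{\ell},
	\qquad\text{and let}\qquad
	\sigma_n=\frac1n\sum_{i=1}^n(1-h_i)^+\leq 1 .
\end{equation}
This is the value of the secretary problem, although the upper bound will use only the formula. We have $h_i\geq\ln(n/i)$, and the function $\varphi(x)=(1+\ln x)^+$ is non-decreasing with $\varphi(1)=1$. Thus
\begin{equation}\label{eq:sigma-bound}
	\sigma_n\leq\frac1n\sum_{i=1}^n\varphi\Bigl(\frac in\Bigr)\leq\int_{1/e}^1(1+\ln x)\,\mathrm{d}x+\frac1n=\frac1e+\frac1n .
\end{equation}

\section{Unknown Distribution with Prior}
\label{sec:prior}

Our goal is the following result.

\begin{theorem}[\citealp{CDFSZ20}, Theorem~5.1]\label{thm:main}
Let $\delta>0$. For all sufficiently large $n$ there is a prior over finitely many finitely supported scenarios under which every stopping rule satisfies
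\[
	\E[X_\tau]\leq\Bigl(\frac1e+\delta\Bigr)\cdot\E[\max\{X_1,\dots,X_n\}].
\]
\end{theorem}

We prove it in a quantitative form.

\begin{theorem}\label{thm:explicit}
For all integers $n\geq 1$ and $m\geq 2$ there is a prior over $m$ scenarios, all supported in $\{1,m,m^2,\dots,m^m\}$, under which every stopping rule satisfies
\[
	\E[X_\tau]\leq\Bigl(\sigma_n+\frac{5}{\sqrt m}\Bigr)\cdot\E[\max\{X_1,\dots,X_n\}].
\]
\end{theorem}

By~\eqref{eq:sigma-bound}, any $m\geq\max\{2,100/\delta^2\}$ gives Theorem~\ref{thm:main} for all $n\geq 2/\delta$. Moreover, a rule that satisfies the inequality under the prior must satisfy it in at least one scenario, so we also obtain the bound of \citet{CorreaDFS19} for an unknown distribution without a prior.

Section~\ref{subsec:structure} defines the scenarios and compares consecutive ones, Section~\ref{subsec:secretary} proves a numerical inequality, and Section~\ref{subsec:proof} combines the two. Section~\ref{subsec:exchangeable} draws the consequence for exchangeable sequences.

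\subsection{The Instance and a Structural Lemma}
\label{subsec:structure}

Let $\varepsilon=1/\sqrt m$ and $p=\varepsilon/n$. Let $F^0$ be the point mass at~$1$, and for $j\in[m]$ let
\[
	\text{a draw from $F^j$ be}\quad
	\begin{cases}
		m^j & \text{with probability $p$,}\\
		\text{a draw from $F^{j-1}$} & \text{with probability $1-p$.}
	\end{cases}
\]
For $j\in[m]$, the prior selects $F^j$ with probability $m^{-j}/Z$, where $Z=\sum_{j=1}^m m^{-j}$. Fix a stopping rule. For $0\leq j\leq m$, write $\Prob_j$ and $\E_j$ for probability and expectation when this rule is run on independent draws from~$F^j$.

\begin{lemma}\label{lem:structure}
For all $i\in[n]$ and $j\in[m]$,
\begin{align}
	\Prob_j[\tau=i,\,X_i=m^j]&\leq p\cdot\Prob_j[\tau\geq i], \label{eq:reach}\\
	\Prob_j[\tau=i,\,X_i=m^j]&\leq \Prob_j[\tau=i]-(1-p)^i\cdot\Prob_{j-1}[\tau=i]. \label{eq:compare}
\end{align}
\end{lemma}
\begin{proof}
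Under $\Prob_j$ the event $\{\tau\geq i\}$ is independent of $X_i$, which gives~\eqref{eq:reach}. For~\eqref{eq:compare}, let $A$ be the event that none of $X_1,\dots,X_i$ equals $m^j$. It has probability $(1-p)^i$, and given $A$ these $i$ variables are i.i.d.\@ from $F^{j-1}$ and independent of the seed. Hence $\Prob_j[\{\tau=i\}\cap A]=(1-p)^i\,\Prob_{j-1}[\tau=i]$. The event on the left of~\eqref{eq:compare} is contained in $\{\tau=i\}\setminus A$.
\end{proof}

\subsection{The Secretary Inequality}
\label{subsec:secretary}

\begin{lemma}\label{lem:secretary}
If $s_1,\dots,s_n\geq 0$ sum to~$1$, then $\sum_{i=1}^n\min\{i s_i,\;s_i+\dots+s_n\}\leq n\sigma_n$.
\end{lemma}
\begin{proof}
Let $\lambda_i=\min\{1,h_i\}$. A minimum is at most any convex combination, so the sum is at most
\[
	\sum_{i=1}^n\bigl(\lambda_i\, i s_i+(1-\lambda_i)(s_i+\dots+s_n)\bigr)=\sum_{t=1}^n c_ts_t,
	\qquad\text{where}\quad c_t=t\lambda_t+\sum_{i=1}^t(1-\lambda_i).
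\]
For $t<n$ we have $\lambda_t-\lambda_{t+1}\leq h_t-h_{t+1}=1/t$, and so $c_{t+1}-c_t=1-t(\lambda_t-\lambda_{t+1})\geq 0$. Every $c_t$ is therefore at most $c_n$, which equals $n\sigma_n$ because $\lambda_n=0$ and $1-\lambda_i=(1-h_i)^+$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}
\label{subsec:proof}

Consider the uniform averages over scenarios
\[
	s_i=\frac1m\sum_{j=1}^m\Prob_j[\tau=i]
	\qquad\text{and}\qquad
	w_i=\frac1m\sum_{j=1}^m\Prob_j[\tau=i,\,X_i=m^j].
\]
Averaging~\eqref{eq:reach} over $j$ gives $w_i\leq p\,(s_i+\dots+s_n)$. Averaging~\eqref{eq:compare}, dropping the term involving $\Prob_0$, and using $1-ip\leq(1-p)^i\leq 1$ gives
\[
	w_i\leq s_i-(1-p)^i\Bigl(s_i-\frac{\Prob_m[\tau=i]}{m}\Bigr)\leq p\,i s_i+\frac{\Prob_m[\tau=i]}{m}.
\]
Both $s_i$ and $\Prob_m[\tau=i]$ sum to $1$ over $i\in[n]$. By Lemma~\ref{lem:secretary},
\begin{equation}\label{eq:wins}
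	\sum_{i=1}^n w_i\leq p\sum_{i=1}^n\min\{i s_i,\;s_i+\dots+s_n\}+\frac1m\leq\varepsilon\sigma_n+\varepsilon^2 .
\end{equation}

In scenario $j$ every value other than $m^j$ is at most $m^{j-1}$. The gambler thus obtains
\[
	\E[X_\tau]=\frac1Z\sum_{j=1}^m\frac{\E_j[X_\tau]}{m^j}
	\leq\frac1Z\sum_{j=1}^m\Bigl(\Prob_j[X_\tau=m^j]+\frac1m\Bigr)
	=\frac mZ\Bigl(\sum_{i=1}^n w_i+\varepsilon^2\Bigr)
	\leq\frac mZ\cdot\varepsilon(\sigma_n+2\varepsilon).
\]
The value $m^j$ appears in scenario $j$ with probability $1-(1-p)^n\geq 1-e^{-\varepsilon}\geq\varepsilon/(1+\varepsilon)$, so the prophet obtains
\[
	\E[\max\{X_1,\dots,X_n\}]\geq\frac mZ\cdot\frac{\varepsilon}{1+\varepsilon}.
\]
The ratio of the two is at most $(1+\varepsilon)(\sigma_n+2\varepsilon)\leq\sigma_n+5\varepsilon$, as $\sigma_n\leq1$ and $\varepsilon\leq 1$. This proves Theorem~\ref{thm:explicit}, and with it Theorem~\ref{thm:main}. \qed

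\subsection{A Tight Bound for Exchangeable Sequences}
\label{subsec:exchangeable}

Let $\gamma_n$ be the largest constant such that every exchangeable sequence $X_1,\dots,X_n$ with values in $[0,1]$ admits a stopping rule with $\E[X_\tau]\geq\gamma_n\cdot\E[\max\{X_1,\dots,X_n\}]$. The question of \citet{HillKertz92} concerns $\inf_n\gamma_n$. The lower bounds in the next statement are classical~\citep[see][]{Ferguson89,EltonKertz91}, and we prove them for completeness.

\begin{corollary}\label{cor:exchangeable}
For every $n\geq 1$ we have $\gamma_n=\sigma_n$. Moreover, $\inf_n\gamma_n=1/e$.
\end{corollary}
\begin{proof}
The sequence in Theorem~\ref{thm:explicit} is exchangeable and lies in $[0,1]$ after division by $m^m$. Letting $m\to\infty$ shows that $\gamma_n\leq\sigma_n$.

For the converse, note that for every $r\in[n]$,
\begin{equation}\label{eq:cutoff}
	n\sigma_n\geq\sum_{i=r}^n(1-h_i)=(n-r+1)-\sum_{\ell=r}^{n-1}\frac{\ell-r+1}{\ell}=1+(r-1)h_r,
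\end{equation}
with equality when $r$ is the smallest index with $h_r\leq 1$. For this $r$, break ties by independent uniform labels and accept the first $X_i$ with $i\geq r$ that beats all of its predecessors. By exchangeability, the relative order of the variables is uniform and independent of their maximum. Given that the best variable is in position $i$, it is accepted with probability $1$ if $i=r$ and with probability $(r-1)/(i-1)$ if $i>r$. It is thus accepted with probability $(1+(r-1)h_r)/n=\sigma_n$, independently of its value, and $\gamma_n\geq\sigma_n$.

Finally, apply~\eqref{eq:cutoff} with $r=\lceil x\rceil$, where $x=n/e$. Since $h_r\geq\ln(n/r)=1-\ln(r/x)\geq 1-(r-x)/x$ and $r-1<x$, we get $n\sigma_n\geq r-(r-x)=n/e$. Together with~\eqref{eq:sigma-bound} this shows that $\inf_n\sigma_n=1/e$.
\end{proof}

\section{Additional Samples}
\label{sec:samples}

Suppose now that before seeing $X_1$ the gambler observes $k$ further independent draws $S_1,\dots,S_k$ from the selected scenario. These may inform the decision to stop but cannot be accepted. Let
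\[
	\alpha(\beta)=
	\begin{cases}
		(1+\beta)/e & \text{if $0\leq\beta\leq 1/(e-1)$,}\\
		\beta\ln(1+1/\beta) & \text{if $\beta>1/(e-1)$.}
	\end{cases}
\]
This is the asymptotic upper bound of \citet{CorreaDFS19} for an unknown distribution with $\beta n$ samples and no prior.

\begin{theorem}\label{thm:samples}
Let $n\geq 1$, $k\geq 0$, and $m\geq 2$ be integers. Under the prior of Section~\ref{subsec:structure}, every stopping rule with $k$ samples satisfies
\[
	\E[X_\tau]\leq\Bigl(\alpha\Bigl(\frac kn\Bigr)+\frac1n+\frac{5}{\sqrt m}\Bigr)\cdot\E[\max\{X_1,\dots,X_n\}].
\]
\end{theorem}
\begin{proof}
Inequality~\eqref{eq:reach} is unchanged. In the proof of~\eqref{eq:compare}, let $A$ also require that no sample equals $m^j$. This replaces $(1-p)^i$ by $(1-p)^{k+i}$, and hence $is_i$ by $(k+i)s_i$ in the first inequality of~\eqref{eq:wins}.

Redefine $h_i=\sum_{\ell=i}^{n-1}1/(k+\ell)$, and let $\sigma_{n,k}=\frac1n\sum_{i=1}^n(1-h_i)^+\leq 1$. In the proof of Lemma~\ref{lem:secretary} we now have $c_t=(k+t)\lambda_t+\sum_{i=1}^t(1-\lambda_i)$, so that $c_{t+1}-c_t=1-(k+t)(\lambda_t-\lambda_{t+1})\geq 0$ and $c_n=n\sigma_{n,k}$. The rest of Section~\ref{subsec:proof} then bounds the ratio by $\sigma_{n,k}+5/\sqrt m$.

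Let $\beta=k/n$ and $y=\max\{1/e,\,\beta/(1+\beta)\}$. Since $h_i\geq\ln\frac{k+n}{k+i}$, we find as in~\eqref{eq:sigma-bound} that
\[
	\sigma_{n,k}-\frac1n\leq\int_0^1\varphi\Bigl(\frac{\beta+x}{\beta+1}\Bigr)\,\mathrm{d}x=(1+\beta)\int_y^1(1+\ln z)\,\mathrm{d}z=-(1+\beta)\,y\ln y=\alpha(\beta). \qedhere
\]
\end{proof}

For $\beta\leq 1/(e-1)$ and $n\to\infty$, \citet[Theorem~3.4]{CDFSZ20} achieve the ratio $(1+\beta)/e$ with $\lfloor\beta n\rfloor$ samples and no prior. In that range, knowing the prior thus does not improve the asymptotic worst-case guarantee when the number of scenarios is unrestricted.

\begin{thebibliography}{12}

\bibitem[AmaniHamedani et~al.(2026)]{AAIKS26}
A.~AmaniHamedani, A.~Aouad, S.~I\c{s}{\i}k, T.~Kesselheim, and A.~Saberi.
\newblock Bayesian optimal stopping: Invincible prophets and achievable philosophers.
\newblock arXiv:2611.26829, 2026.

\bibitem[Buchbinder et~al.(2014)]{BJS14}
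N.~Buchbinder, K.~Jain, and M.~Singh.
\newblock Secretary problems via linear programming.
\newblock \emph{Mathematics of Operations Research}, 39(1):190--206, 2014.

\bibitem[Correa et~al.(2017)]{CorreaFHOV17}
J.~Correa, P.~Foncea, R.~Hoeksma, T.~Oosterwijk, and T.~Vredeveld.
\newblock Posted price mechanisms for a random stream of customers.
\newblock In \emph{Proceedings of the ACM Conference on Economics and Computation}, 2017.

\bibitem[Correa et~al.(2019)]{CorreaDFS19}
J.~Correa, P.~D\"utting, F.~Fischer, and K.~Schewior.
\newblock Prophet inequalities for i.i.d.\@ random variables from an unknown distribution.
\newblock In \emph{Proceedings of the ACM Conference on Economics and Computation}, 2019. arXiv:1811.06114.

\bibitem[Correa et~al.(2020)]{CDFSZ20}
J.~Correa, P.~D\"utting, F.~Fischer, K.~Schewior, and B.~Ziliotto.
\newblock Unknown i.i.d.\@ prophets: Better bounds, streaming algorithms, and a new impossibility.
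\newblock arXiv:2007.06110, 2020.

\bibitem[Elton and Kertz(1991)]{EltonKertz91}
J.~Elton and R.~P. Kertz.
\newblock Comparison of stop rule and maximum expectations for finite sequences of exchangeable random variables.
\newblock \emph{Stochastic Analysis and Applications}, 9(1):1--23, 1991.

\bibitem[Ferguson(1989)]{Ferguson89}
T.~S. Ferguson.
\newblock Who solved the secretary problem?
\newblock \emph{Statistical Science}, 4(3):282--289, 1989.

\bibitem[Fischer and Schewior(2026)]{FischerS26}
F.~Fischer and K.~Schewior.
\newblock Prophet inequalities for mixtures of i.i.d.\@ random variables.
\newblock arXiv:2611.34264, 2026.

\bibitem[Gnedin(1994)]{Gnedin94}
A.~V. Gnedin.
\newblock A solution to the game of googol.
\newblock \emph{The Annals of Probability}, 22(3):1588--1595, 1994.

\bibitem[Hill and Kertz(1982)]{HillK82}
T.~P. Hill and R.~P. Kertz.
\newblock Comparisons of stop rule and supremum expectations of i.i.d.\@ random variables.
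\newblock \emph{The Annals of Probability}, 10(2):336--345, 1982.

\bibitem[Hill and Kertz(1992)]{HillKertz92}
T.~P. Hill and R.~P. Kertz.
\newblock A survey of prophet inequalities in optimal stopping theory.
\newblock \emph{Contemporary Mathematics}, 125:191--207, 1992.

\bibitem[Samuels(1981)]{Samuels81}
S.~M. Samuels.
\newblock Minimax stopping rules when the underlying distribution is uniform.
\newblock \emph{Journal of the American Statistical Association}, 76(373):188--197, 1981.

\end{thebibliography}

\end{document}
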